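# On the number of scenarios needed to approximate solutions to Gaussian chance constrained programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henrion observed that Monte Carlo approximation of the program $\min\{c^Tx\mid\mathbb P(\xi\le x)\ge p\}$, with $\xi$ Gaussian, may require huge samples when the cost vector is unbalanced. We ask how many scenarios are needed if their positions and weights are chosen freely, knowing $p$ and the law of $\xi$. One scenario set must reproduce the solution to precision $\varepsilon$ for all positive cost vectors whose entries differ by a factor of at most $\kappa$. In fixed dimension $s$ and at fixed precision, a power of $\log\kappa$ suffices for every regular Gaussian law. For the standard Gaussian law and $\kappa\to\infty$, the minimal number is asymptotic to $\sqrt{2\log\kappa}/\varepsilon$ if $s=2$, and it has the exact order $\varepsilon^{-2}\log\kappa$ for each $s\ge3$. For fixed $\kappa>1$ and $\varepsilon\to0$, it has order $1/\varepsilon$ if $s=2$ or the components are independent, and at least order $\varepsilon^{-1-1/(7s-9)}$ for every other regular Gaussian law.

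**Keywords:** chance constrained programming, scenario generation, approximation of solution sets, ill-conditioning, web curvature

## 1 Introduction

A linear program with a joint chance constraint in separated form reads

$$\min\{c^Tx\mid F_\xi(x)\ge p\}. \tag{1}$$

Here $F_\xi(x)=\mathbb P(\xi\le x)$ is the distribution function of a random vector in $\mathbb R^s$ with $s\ge2$, the level $p\in(0,1)$ is fixed, and $c\succ0$, meaning that all $c_i$ are positive. We write $\Psi_{c,\xi,p}$ for the solution set and refer to [12] for background.

A common way to solve (1) is to replace $\xi$ by a random vector $\eta$ with $N$ atoms, called scenarios. This gives a mixed integer program with $N$ binary variables (e.g., [11]). Henrion [5] proved that, for regular Gaussian $\xi$ and any compactly supported $\eta$, suitable cost vectors drive the two solution sets arbitrarily far apart. In his two-dimensional example with cost ratio $10^4$, a million samples attain the precision $0.1$ with probability below $0.58$.

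His theorem applies to every scenario set, whereas his example concerns random ones. This leaves open how much of the difficulty is due to sampling and how much to having finitely many scenarios at all. Put

$$C_\kappa:=\{c\succ0\mid \max_ic_i\le\kappa\min_ic_i\},$$

and let $N(\kappa,\varepsilon)$ be the least number of atoms of a random vector $\eta$ such that

$$d_H(\Psi_{c,\xi,p},\Psi_{c,\eta,p})\le\varepsilon\qquad\forall c\in C_\kappa. \tag{2}$$

The Hausdorff distance $d_H$ refers to the maximum norm $\|\cdot\|$, and $0<\varepsilon\le1$ throughout. The atoms and weights may depend on $p$ and on the law of $\xi$, but not on $c$. Lower bounds for $N(\kappa,\varepsilon)$ therefore apply to every method that generates scenarios without knowing the costs.

Earlier work approaches scenario selection for (1) mainly through the Kolmogorov distance $\sup|F_\xi-F_\eta|$. Scenario reduction in this distance is studied in [6], and $N$ atoms can make it $O(N^{-1}\log^{s-1/2}N)$, see [1]. Where the Hölder estimate of [7] applies, this yields precision $\varepsilon$ with about $\varepsilon^{-2}$ scenarios, with constants that degenerate as $\kappa\to\infty$ [5, Theorem 4].

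No guarantee based on this distance alone can avoid a nearly linear dependence on $\kappa$. Indeed, let $\xi$ be standard Gaussian and $c=(1,\dots,1,1/\kappa)$. Truncating $\xi_s$ at $2\varepsilon$ below the optimal $x_s$ violates (2), but changes $F_\xi$ by only $\kappa^{-1+o(1)}$. On the other hand, $N$ atoms always leave a distance of at least $1/(2N)$. The idea of fitting scenarios to the optimization problem rather than to the distribution is developed in [8]. We know of no previous determination of the growth of $N(\kappa,\varepsilon)$.

In Section 2 we find its exact order as $\kappa\to\infty$ for the standard Gaussian law: $\sqrt{\log\kappa}$ in the plane and $\log\kappa$ in every higher dimension. Section 3 gives a polylogarithmic upper bound for every regular covariance matrix. In Section 4 we fix $\kappa>1$ and show that, for regular Gaussian laws in dimension $s\ge3$, $O(1/\varepsilon)$ scenarios suffice exactly when the components are independent.

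## 2 Main Result

Let $\xi\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite, and write $F:=F_\xi$ and $S:=\{F=p\}$. The function $F$ is real analytic and log-concave. Its partial derivatives are

$$\partial_iF(x)=f_{\xi_i}(x_i)\,\mathbb P(\xi_j\le x_j\ \forall j\ne i\mid\xi_i=x_i)>0, \tag{3}$$

where $f_{\xi_i}$ is the density of $\xi_i$ (see [12]). The letter $B$ denotes large constants that may change from line to line. Unless stated otherwise, they depend only on $p$ and the law of $\xi$. We write $a\asymp b$ if $a/B\le b\le Ba$.

**Lemma 1.** *The surface $S$ contains no segment. For $c\succ0$, problem (1) has a unique solution $x(c)$. It is the only point of $S$ at which $\nabla F$ is a positive multiple of $c$.*

*Proof.* The feasible set is closed, convex and bounded below by the marginal $p$-quantiles. Hence solutions exist, and they are characterized by the stated multiplier condition. If $S$ contained a segment, analyticity would force it to contain a line, which is impossible for a set bounded below. The solution set is a convex subset of $S$, hence a point. ∎

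Suppose $\eta$ has $N$ atoms, and let $A_i$ be the set of their $i$-th coordinates. Rounding each $x_i$ down to $A_i$ preserves the condition $F_\eta(x)\ge p$. Thus

$$\emptyset\ne\Psi_{c,\eta,p}\subseteq A_1\times\dots\times A_s,\qquad |A_i|\le N. \tag{4}$$

Conversely, the following feasible sets can be realized.

**Lemma 2.** *(a) For every nonempty finite $E\subset\mathbb R^s$, there is an $\eta$ with at most $|E|+1$ atoms such that $\{F_\eta\ge p\}=E+\mathbb R^s_+$.*

*(b) Let $U\subset(0,L]$ be finite with $s\min U\le L$, and let $G$ be strictly decreasing. For*

$$E=\Big\{(G(u_1),\dots,G(u_s))\ \Big|\ u\in U^s,\ \sum_iu_i\le L\Big\},$$

*at most $s|U|$ atoms suffice.*

*Proof.* Let $\theta>0$ be small. For (a), put mass $p-\theta$ at a point below all of $E$, and spread the remaining mass equally over $E$.

For (b), write $U=\{u^1>\dots>u^m\}$ and $a_j=G(u^j)$. Put mass $p-\theta(su^1-L)$ at $(a_1,\dots,a_1)$. For each $i$ and each $j\ge2$, put mass $\theta(u^{j-1}-u^j)$ at the point whose $i$-th coordinate is $a_j$ and whose other coordinates are $a_1$. Put the remaining mass at $(a_m,\dots,a_m)\in E$. At every other point of $\{a_1,\dots,a_m\}^s$,

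$$F_\eta(a_{j_1},\dots,a_{j_s})=p+\theta\Big(L-\sum_iu^{j_i}\Big).$$

We have used at most $s(m-1)+2\le sm$ atoms. ∎

For the rest of this section let $\xi\sim\mathcal N(0,I_s)$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, put

$$q=\Phi^{-1}(p),\quad L=-\log p,\quad g=-\log\Phi,\quad G=g^{-1},\quad\alpha=\varphi/\Phi=-g',\quad R=\sqrt{2\log\kappa}.$$

Both $g$ and $G$ are decreasing with positive second derivatives, and $G'=-1/(\alpha\circ G)$. For $t\ge q$ and $0<u\le L$, the usual tail estimates give

$$\alpha(t)\asymp e^{-t^2/2},\qquad g(t)\asymp\frac{e^{-t^2/2}}{1+|t|},\qquad\alpha(G(u))\asymp u\sqrt{1+\log(L/u)}. \tag{5}$$

The solution $x=x(c)$ is determined by

$$\sum_ig(x_i)=L,\qquad c_i=\lambda\alpha(x_i)\quad\text{for some }\lambda>0. \tag{6}$$

Its smallest coordinate lies in $(q,G(L/s)]$. Consequently $q<x_i(c)\le R+1$ for all $c\in C_\kappa$ when $\kappa$ is large.

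By Lemma 2(b), $s|U|$ scenarios turn (1) into the knapsack problem

$$\min\Big\{\sum_ic_iG(u_i)\ \Big|\ u\in U^s,\ \sum_iu_i\le L\Big\},\qquad x_i=G(u_i). \tag{7}$$

Such knapsack forms are familiar for independent discrete components [3]. The difficulty lies in choosing $U$. Any budget left unused by rounding an expensive coordinate goes to the cheap ones, and may move them a long way. We therefore build $U$ from differences of numbers on widely separated scales, so that no budget is left unused.

**Proposition 1.** *For $\xi\sim\mathcal N(0,I_s)$, one has $\limsup_{\kappa\to\infty}N(\kappa,\varepsilon)/\log\kappa\le s^4/\varepsilon^2$.*

*Proof.* Let $\Delta=\varepsilon/s$ and $\delta=\Delta/(2s)$. We choose first a large number $Y$ and then a large integer $K$, both depending only on $s,p,\varepsilon$. Put

$$f_0=L/K,\qquad f_k=g(G(f_0)+k\Delta)\quad(1\le k\le M),$$

where $M\ge1$ is minimal with $G(f_M)\ge R+2$. The *bases* of level $0$ are the numbers $mf_0$ with $1\le m\le K$. The only base of level $k\ge1$ is $f_k$.

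By (5), for large $K$ we have $f_{k+1}\le f_k/(4s^2)$ for all $k$, and $G(f_0)-G(2f_0)\le\Delta$. Since $G$ is convex, the images of the bases under $G$ divide $[q,G(f_M)]$ into intervals of length at most $\Delta$.

Let $U$ consist of the bases and of the numbers $b-nf_l$, where $b$ is a base, $l\le M$ exceeds the level of $b$, and $1\le n<s$. Such a number has the level of $b$ and is said to carry $n$ *deductions* of level $l$. It lies in $[b/2,b]$. Since $M\sim sR/\varepsilon$,

$$s|U|\le(1+o(1))s^2M^2/2=(1+o(1))s^4\varepsilon^{-2}\log\kappa.$$

Fix $c\in C_\kappa$, write $x^*=x(c)$, and scale $c$ so that $c_i=\alpha(x_i^*)$. Let $u$ be any solution of (7), and let $x_i=G(u_i)$. We must show that $\|x-x^*\|\le\varepsilon$. If $c_i>c_j$ then $u_i\ge u_j$, because otherwise a swap would lower the cost. So we may assume that $c_1\ge\dots\ge c_s$ and $u_1\ge\dots\ge u_s$.

*Step 1: the budget is used exactly.* Write $\sum_iu_i-L=\sum_ld_lf_l$. Here $d_0$ is the sum of the multipliers $m$ of the entries of level $0$, minus $K$. For $l\ge1$, $d_l$ is the number of entries of level $l$ minus the number of deductions of level $l$, so that $|d_l|\le s^2$. The sum therefore has the sign of its first nonzero coefficient.

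Suppose that such a coefficient $d_l$ exists. It is negative by feasibility. Let $J$ be the set of entries of level greater than $l$.

If $J=\emptyset$, cancel one deduction of level $l$, or raise one multiplier by one if $l=0$. If $J\ne\emptyset$, replace one entry of $J$ by $f_l-(|J|-1)f_{l+1}$ and the others by $f_{l+1}$.

In both cases all new coefficients are nonpositive, no entry decreases, and one entry increases. This contradicts optimality. Hence all $d_l$ vanish. In particular, $\sum_iu_i=L$, and $u_1\ge L/s$ has level $0$.

*Step 2: coordinates with $x_i^*\le Y$.* Round $g(x_i^*)$ up to a multiple of $f_0$ for $i\ge2$, and give the remaining budget to the first coordinate. This feasible point costs at most $c^Tx^*+Bf_0$. By Step 1,

$$\sum_i\big[g(x_i)-g(x_i^*)-g'(x_i^*)(x_i-x_i^*)\big]=c^T(x-x^*)\le Bf_0.$$

Each bracket is nonnegative, and $g''$ has a positive minimum on $[q-1,Y+1]$. For large $K$ it follows that $|x_i-x_i^*|\le\delta$ whenever $x_i^*\le Y$.

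*Step 3: a comparison.* Fix $r\ge2$, and let $k$ be the level of $u_{r-1}$. Remove the entries $u_r,\dots,u_s$ and cancel all deductions of level greater than $k$. If $k\ge1$, also cancel one deduction of level $k$ for each removed entry of level $k$. This is possible because $d_k=0$ and all these deductions belong to retained entries. If $k=0$, add the bases of the removed entries of level $0$ to the first entry instead. We obtain $v_1,\dots,v_{r-1}\in U$ with

$$u_j\le v_j\le su_j,\qquad\sum_{j<r}v_j=L,$$

and $v_{r-1}$ carries no deduction.

Let $b$ be a base with $b<u_{r-1}$ and $b\le L/(2s^2)$. Give the value $b$ to each of the entries $r,\dots,s$. Subtract $(s-r+1)b$ from $v_1$ if $b$ has level $0$, and from $v_{r-1}$ otherwise. The result is feasible for (7), and the reduced entry loses at most half its value.

Put $\pi_j=\alpha(x_j^*)/\alpha(x_j)$. By (5), $c_j|G'|\asymp\pi_j$ on $[u_j/2,v_j]$. Since $\sum_{j<r}(v_j-u_j)\ge u_r$, the optimality of $u$ gives

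$$\frac{u_r}{B}\min_{j<r}\pi_j+\sum_{j\ge r}c_j\big(x_j-G(b)\big)\le Bb\max_{j<r}\pi_j. \tag{8}$$

*Step 4: induction.* We prove that

$$|x_r-x_r^*|\le\varepsilon_r:=\delta+(r-1)(\Delta+2\delta).$$

This suffices, since $\varepsilon_s\le\varepsilon$. Step 2 covers the case $x_r^*\le Y$, and in particular $r=1$. So let $t:=x_r^*>Y$, and put $\varepsilon'=\varepsilon_{r-1}$. For $j<r$ we have $x_j^*\le t$, so (5) and the induction hypothesis give $|\log\pi_j|\le\varepsilon't+B$.

Choose a base $b$ with

$$t+\varepsilon'+\delta\le G(b)\le t+\varepsilon'+\delta+\Delta.$$

It is admissible in Step 3, because $G(b)>x_{r-1}$ and $Y$ is large. By (5), the right-hand side of (8) is at most $Be^{-\delta t}\alpha(t)$.

If $x_r>t+\varepsilon_r$, all terms on the left of (8) are nonnegative, and the term with $j=r$ is at least $\delta\alpha(t)$. If $x_r<t-\varepsilon'-\delta$, then $u_r\ge g(t-\varepsilon'-\delta)$, and the left-hand side is at least

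$$\Big(\frac{e^{\delta t}}{Bt}-s(t+1-q)\Big)\alpha(t).$$

For large $Y$, both cases contradict (8). ∎

The next result shows that two scales per scenario are also necessary.

**Proposition 2.** *For $\xi\sim\mathcal N(0,I_s)$ with $s\ge3$, one has $\liminf_{\kappa\to\infty}N(\kappa,\varepsilon)/\log\kappa\ge1/(16\varepsilon^2)$.*

*Proof.* Let $\eta$ have $N$ atoms and satisfy (2), with $\kappa$ large. We may assume that $N\le R^3$. Fix $D>2\varepsilon$, and let $y_j=\sqrt R+jD$ for $0\le j\le M$, where $M$ is maximal with $y_M\le R-1$.

For each $j$, choose $\gamma_j\in[\alpha(y_j),2\alpha(y_j)]$ such that

$$|\alpha(q)d_1+\gamma_jd_2|\ge\frac{\gamma_j|d_2|}{8N^4}\qquad\forall d_1\in A_1-A_1,\ d_2\in A_2-A_2.$$

This is possible because each of the at most $N^4$ pairs excludes a set of length at most $\alpha(y_j)/(2N^4)$. With $|d|_j:=\max\{\alpha(q)|d_1|,\gamma_j|d_2|\}$, all these pairs satisfy

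$$\tfrac12|\alpha(q)d_1+\gamma_jd_2|\le|d|_j\le9N^4|\alpha(q)d_1+\gamma_jd_2|. \tag{9}$$

For $j<k\le M$ let

$$c^{jk}=\big(\alpha(q),\gamma_j,\alpha(y_k),\alpha(q)/\kappa,\dots,\alpha(q)/\kappa\big)\in C_\kappa,$$

and pick $x^{jk}\in\Psi_{c^{jk},\eta,p}$. The multiplier in (6) satisfies $\lambda\asymp1$ for these costs. Hence (5) and (2) give, uniformly in $j$ and $k$,

$$|x_2^{jk}-y_j|\le\varepsilon+o(1),\qquad|x_3^{jk}-y_k|\le\varepsilon+o(1),\qquad\|x^{jk}\|=O(R). \tag{10}$$

For $j<k<M$ put $d=x^{j,k+1}-x^{jk}$. Optimality gives $(c^{jk})^Td\ge0\ge(c^{j,k+1})^Td$, so

$$\alpha(y_{k+1})d_3-O(R/\kappa)\le-\alpha(q)d_1-\gamma_jd_2\le\alpha(y_k)d_3+O(R/\kappa).$$

By (10), $d_3$ lies between two positive constants. Moreover $R/\kappa=o(\alpha(R-1))$. Thus (9) yields

$$\alpha(y_{k+1})/R\le|d|_j\le R^{13}\alpha(y_k). \tag{11}$$

For each such pair $(j,k)$ with $k$ even, choose $i\in\{1,2\}$ attaining the maximum in $|d|_j$. Draw an edge between the points $x_i^{jk}$ and $x_i^{j,k+1}$ of $A_i$. We claim that the resulting graphs on $A_1$ and $A_2$ are forests.

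For fixed $i$ and $j$, each edge is more than twice as long as the next. This follows from (11), since $\alpha(y_k)/\alpha(y_{k+1})\ge e^{D\sqrt R}/B$. These edges therefore contain no cycle.

Edges with different $j$ have no common endpoint. In $A_2$ this follows from (10). In $A_1$, suppose that $x_1^{jk}=x_1^{j'k'}$ with $j<j'<k'$. Then

$$(c^{j'k'})^T(x^{j'k'}-x^{jk})\ge(D-2\varepsilon-o(1))\alpha(y_{j'})-O(R)\alpha(y_{k'})>0,$$

contrary to the optimality of $x^{j'k'}$. This proves the claim.

The two forests have $(1+o(1))M^2/4$ edges in total, and at most $2N$ vertices. As $M\sim R/D$, we get $N\ge(1+o(1))\log\kappa/(4D^2)$. Now let $D\downarrow2\varepsilon$. ∎

Adding the planar case gives the main result.

**Theorem 1.** *Let $\xi\sim\mathcal N(0,I_s)$, and fix $p\in(0,1)$ and $\varepsilon\in(0,1]$. If $s=2$, then*

$$\lim_{\kappa\to\infty}\frac{N(\kappa,\varepsilon)}{\sqrt{2\log\kappa}}=\frac1\varepsilon.$$

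*If $s\ge3$, then*

$$\frac1{16\varepsilon^2}\le\liminf_{\kappa\to\infty}\frac{N(\kappa,\varepsilon)}{\log\kappa}\le\limsup_{\kappa\to\infty}\frac{N(\kappa,\varepsilon)}{\log\kappa}\le\frac{s^4}{\varepsilon^2}.$$

*Proof.* Only $s=2$ remains. Then $S$ is the strictly convex curve $x_1=h(x_2)$, where $h(t)=G(L-g(t))$ and $|h'(t)|=\alpha(t)/\alpha(h(t))$. Fix $\delta\in(0,\varepsilon)$ and a large $Y$ independent of $\kappa$.

For the lower bound, take the points of $S$ with $x_2=Y+k(2\varepsilon+\delta)\le R-1$, $k\ge0$, and their mirror images in the diagonal. They solve (1) for costs in $C_\kappa$ and are more than $2\varepsilon$ apart. By (2), they give rise to distinct minimal points of $\{F_\eta\ge p\}$. In the plane, distinct minimal points have distinct first coordinates. Hence $N\ge2R/(2\varepsilon+\delta)-O(1)$ by (4).

For the upper bound, put $\Delta=2\varepsilon-\delta$. By (5), we may assume that $h(Y)-q\le\delta$ and

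$$\tfrac\delta2|h'(t-\delta/2)|>\Delta|h'(t)|\qquad(t\ge Y).$$

Let $E\subset S$ contain the points with $x_2=Y+k\Delta$, up to the first one beyond $R+1$, and their mirror images. Add finitely many points dividing the central arc into pieces of diameter at most $\delta$. Then $|E|=2R/\Delta+O(1)$.

Along $S$, the cost increases strictly on both sides of $x(c)$. So for $c\in C_\kappa$, every minimizer over $E$ is a neighbor of $x(c)$. Suppose that $t=x_2(c)\in[y+\delta,y+\Delta]$ with $y=Y+k\Delta$. Then

$$h(y)-h(y+\Delta)\ge\tfrac\delta2|h'(t-\delta/2)|>\Delta|h'(t)|=\Delta c_2/c_1,$$

so the neighbor with $x_2=y$ is not optimal. Consequently, every coordinate of the error always lies in $[-\delta,\Delta]$. Translating $E$ by $-\frac12(\Delta-\delta)(1,1)$ changes this interval to $[-\varepsilon,\varepsilon]$. Apply Lemma 2(a) and let $\delta\downarrow0$. ∎

Thus, for the standard Gaussian law, the obstruction in [5, Theorem 2] costs only logarithmically many scenarios. The exponent of $\log\kappa$ rises between dimensions two and three and then stays constant. By Step 1 in the proof of Proposition 1, the approximate solutions constructed there also satisfy the true chance constraint with equality.

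## 3 Unbalanced costs with arbitrary covariance

From now on, $\Sigma$ is any positive definite matrix. We normalize the components of $\xi$ to mean zero and variance one. This changes $\varepsilon$ by a constant factor. It replaces $C_\kappa$ by a cone that is contained in $C_{B\kappa}$ and has interior points if $\kappa>1$. The upper bounds below need only the first property, and the lower bounds only the second.

Write $\ell=1+\log\kappa$ and $\mathbf 1=(1,\dots,1)$. Logarithms of vectors are taken componentwise. On $S$, all coordinates exceed $q$ and the smallest one is bounded. So (3) gives

$$e^{-B(1+x_i^2)}\le\partial_iF(x)\le\varphi(x_i),\qquad\max_i\partial_iF(x)\ge1/B\qquad(x\in S). \tag{12}$$

In particular, $\partial_iF(x(c))\ge1/(B\kappa)$ and $\|x(c)\|\le B\sqrt\ell$ for $c\in C_\kappa$. Again by (3), the function $\log\partial_iF$ is concave on $\mathbb R^s$ and lies between $-B(1+\|x\|^2)$ and $0$. Therefore

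$$\|\nabla\log\partial_iF(x)\|\le B(1+\|x\|^2). \tag{13}$$

**Lemma 3.** *For $c,c'\in C_\kappa$, one has $\|x(c)-x(c')\|\le B\ell^{4s}\|\log c-\log c'\|$.*

*Proof.* Let $\psi=\log F$ and $x=x(c)$. Fix $\sigma>0$ such that $\Sigma-\sigma^2I$ is positive definite, and call its inverse $A$. Splitting off an independent $\mathcal N(0,\sigma^2I)$ summand from $\xi$ shows that $F(x)$ is a constant multiple of $\int e^{-V(t)}dt$, where

$$V(t)=\sum_ig(t_i/\sigma)+\tfrac12(x-t)^TA(x-t).$$

Let $\mathbb E$ refer to the probability density proportional to $e^{-V}$, and put $W=\sigma^{-2}\operatorname{diag}(g''(t_i/\sigma))$. Differentiation gives

$$\partial_i\psi=\sigma^{-1}\mathbb E\,\alpha(t_i/\sigma),\qquad-\nabla^2\psi=A-A\operatorname{Cov}(t)A\preceq A.$$

The Brascamp–Lieb inequality [2, Theorem 4.1] states that $\operatorname{Cov}(t)\preceq\mathbb E(\nabla^2V)^{-1}$ for a smooth potential with positive definite Hessian. Here $\nabla^2V=A+W$. Since $0<g''<1$, we obtain

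$$-\nabla^2\psi\succeq\mathbb E(A^{-1}+W^{-1})^{-1}\succeq\mathbb EW/B.$$

For $T\ge1$ and $\tau\ge-T$, the usual tail estimates give $g''(\tau)=\alpha(\tau)(\tau+\alpha(\tau))\ge\alpha(\tau)/(BT)$. The event $t_i/\sigma<-T$ contributes at most $\varphi(T)/p$ to $\mathbb E\,\alpha(t_i/\sigma)$. For $T=B\sqrt\ell$, this is at most half of that expectation, by (12). Hence

$$-\nabla^2\psi\succeq\operatorname{diag}(\partial_i\psi)/(B\sqrt\ell).$$

The Jacobian of $\log\nabla\psi$ is $J=\operatorname{diag}(\partial_i\psi)^{-1}\nabla^2\psi$. It thus satisfies $|\det J|\ge(B\sqrt\ell)^{-s}$, and its entries are $O(\ell)$ by (13). Cramer's rule gives $\|J^{-1}\|\le B\ell^{2s}$.

Now linearize the optimality system $\log\nabla\psi(x)=\log c-\nu\mathbf 1$, $\psi(x)=\log p$. The unique solution of the linearized system is

$$dx=J^{-1}(d\log c-\mathbf 1\,d\nu),\qquad d\nu=\frac{\nabla\psi^TJ^{-1}\,d\log c}{\nabla\psi^T(\nabla^2\psi)^{-1}\nabla\psi}.$$

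The denominator has modulus at least $1/B$, by (12) and $-\nabla^2\psi\preceq A$. So $x$ is a smooth function of $\log c$, with derivative bounded by $B\ell^{4s}$ on the convex set $\log C_\kappa$. ∎

**Theorem 2.** *For every regular Gaussian vector in $\mathbb R^s$ and every $p\in(0,1)$, there is a constant $B$ such that*

$$N(\kappa,\varepsilon)\le B\Big(\frac{1+\log\kappa}{\varepsilon}\Big)^{9s^3}\qquad\forall\kappa\ge1,\ \varepsilon\in(0,1].$$

*Proof.* We use an outer approximation by supporting halfspaces. Let $\kappa'=e^{B_1\ell}$, where $B_1\ge1$ and $\delta\in(0,1)$ are fixed below. Put

$$\mathcal G=\{\bar c\in C_{\kappa'}\mid\log\bar c\in\delta\mathbb Z^s\},\qquad P=\{y\ge(q-2)\mathbf 1\mid\bar c^Ty\ge\bar c^Tx(\bar c)\ \ \forall\bar c\in\mathcal G\}.$$

Up to scaling there are at most $(B\ell/\delta)^s$ inequalities. So $P$ is a polyhedron with at most $(B\ell/\delta)^{s^2}$ vertices.

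Suppose $\bar c\in\mathcal G$ is active at $y\in P$. Let $c^\pm$ arise from $\bar c$ by multiplying its $i$-th entry by $e^{\pm\delta}$. If $c^\pm\in\mathcal G$, then

$$(c^\pm-\bar c)^Ty\ge(c^\pm)^Tx(c^\pm)-\bar c^Tx(\bar c)\ge(c^\pm-\bar c)^Tx(c^\pm).$$

This means

$$y_i\ge x_i(c^+)\ \text{ if }c^+\in\mathcal G,\qquad y_i\le x_i(c^-)\ \text{ if }c^-\in\mathcal G. \tag{14}$$

Let $y$ minimize $c^Ty$ over $P$ for some $c\in C_\kappa$, and assume for the moment that $\|y-x(c)\|\le1$. Then $\|y\|\le B\sqrt\ell$, and the bounds $y_i\ge q-2$ are inactive.

Apply (14) to a smallest entry $\bar c_i$ of an active $\bar c$. For this entry $c^+\in\mathcal G$, so $x_i(c^+)\le B\sqrt\ell$. By (12), $\log(\max_j\bar c_j/\bar c_i)\le B\ell$, with $B$ independent of $B_1$. Taking $B_1=B+1$ ensures that all $2s$ neighbors $c^\pm$ of $\bar c$ lie in $\mathcal G$. Let $\Lambda=B\ell^{4s}$ be the Lipschitz constant from Lemma 3 for $C_{\kappa'}$. Then (14) gives

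$$\|y-x(\bar c)\|\le\Lambda\delta\quad\text{for every active }\bar c.$$

By linear programming duality, a positive multiple of $c$ is a convex combination of the gradients $\nabla F(x(\bar c))$ over the active $\bar c$. By (13), the logarithms of these gradients differ by at most $B\ell\Lambda\delta$. The logarithm of their convex combination is within the same distance of each of them. A second application of Lemma 3 gives

$$\|y-x(c)\|\le B\ell\Lambda^2\delta.$$

Choose $\delta$ so that the right-hand side equals $\varepsilon/2$.

It remains to remove the temporary assumption. The set of pairs $(c,y)$, with $c\in C_\kappa$ and $y$ a minimizer over $P$, is connected. Indeed, it is the graph of an upper semicontinuous map with nonempty compact convex values on a convex set. The continuous function $\|y-x(c)\|$ vanishes at $(\mathbf 1,x(\mathbf 1))$ and takes no value in $(\varepsilon/2,1]$. So it never exceeds $\varepsilon/2$.

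Apply Lemma 2(a) to the vertex set of $P$, and note that $\ell/\delta\le B(\ell/\varepsilon)^{9s}$. ∎

We have not tried to optimize the exponent.

## 4 High precision and the effect of correlation

We now fix $\kappa>1$ and let $\varepsilon\to0$. Constants may depend on $\kappa$.

Condition (2) requires about $\varepsilon^{-(s-1)}$ different solutions. If $N=O(1/\varepsilon)$, then by (4) a convex surface close to $S$ must pass through about $N^{s-1}$ points of a grid with at most $N$ values per coordinate. For algebraic surfaces in three dimensions, so many grid points force an additive structure. This is the theorem of Elekes and Szabó [4], sharpened in [13, 15]. For the role of Blaschke's web curvature in such questions, see [14].

Our surface is polyhedral and depends on $\eta$, so we need a version that tolerates small errors in the slopes. We adapt the counting of quadruples from [13] and the use of neighboring points from [15].

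Write $S$ as a graph $x_3=f(v)$, where $v=(x_1,x_2,w)$ and $w=(x_4,\dots,x_s)$. The domain $\Omega$ is the open convex set on which the distribution function of $(\xi_i)_{i\ne3}$ exceeds $p$. The function $f$ is analytic and convex, with negative partial derivatives. Subscripts on $f$ now denote derivatives. The relevant curvature is

$$\omega:=\partial_1\partial_2\log(f_1/f_2).$$

**Proposition 3.** *If $\xi_1,\xi_2,\xi_3$ are not independent, then $\omega$ does not vanish identically.*

*Proof.* Suppose that $\omega\equiv0$. Equivalently, the alternating sum of $\log(f_1/f_2)$ over the corners of every axis-parallel $(x_1,x_2)$-rectangle in $\Omega$ is zero. Note that $f_1/f_2=\partial_1F/\partial_2F$. As all entries of $w$ tend to infinity, $F$, $\partial_1F$ and $\partial_2F$ converge locally uniformly to their counterparts for $(\xi_1,\xi_2,\xi_3)$, by (3) and Dini's theorem. The identity passes to the limit, so we may assume that $s=3$.

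Since $\Omega$ is convex, $f_1/f_2=\gamma_1'(x_1)/\gamma_2'(x_2)$ for smooth functions $\gamma_1,\gamma_2$ on $(q,\infty)$ with positive derivatives. Then $\gamma_1(x_1)+\gamma_2(x_2)$ is constant on the level curves of $f$, which are connected. Thus $\gamma_1(x_1)+\gamma_2(x_2)+\gamma_3(x_3)=0$ on $S$ for a smooth $\gamma_3$, and

$$\nabla F(x)\ \text{ is a positive multiple of }\ (\gamma_1'(x_1),\gamma_2'(x_2),\gamma_3'(x_3))\qquad(x\in S). \tag{15}$$

This condition is symmetric in the indices, so we may relabel them.

Let $\Gamma$ be the $p$-level curve of the distribution function $\bar F$ of $(\xi_1,\xi_2)$. Write $\rho_{ij}$ for the correlations and $\sigma_i^2=1-\rho_{i3}^2$. Put

$$H_z(v)=\mathbb P\big((\xi_1,\xi_2)\le v\mid\xi_3=z\big)=H_0\big(v-z(\rho_{13},\rho_{23})\big).$$

For $v=(x,y)\in\Gamma$ and large $z$, define $y_z>y$ by $F(x,y_z,z)=p$. Since $\bar F(x,y_z)-p\le1-\Phi(z)$, we have $y_z-y=O(e^{-z^2/2})$. By (3) and (15),

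$$\frac{\varphi(z)H_z(x,y_z)}{\gamma_3'(z)}=\frac{\partial_1F(x,y_z,z)}{\gamma_1'(x)}=m(v)+O(e^{-z^2/2}),\qquad m(v):=\frac{\partial_1\bar F(v)}{\gamma_1'(x)}>0.$$

By concavity of $\log H_z$,

$$0\le\log H_z(x,y_z)-\log H_z(x,y)\le(y_z-y)\,|\log H_z(x,y-1)|=O(z^2e^{-z^2/2}).$$

Consequently, for any fixed $v,v'\in\Gamma$,

$$\frac{H_z(v)}{H_z(v')}=\frac{m(v)}{m(v')}+O(z^2e^{-z^2/2})\qquad(z\to\infty). \tag{16}$$

*Case 1: some correlation is positive,* say $\rho_{13}>0$. Let $\psi_z=\log H_z$. The midpoint of two distinct points of $\Gamma$ has the form $v+d\mathbf 1$ with $v\in\Gamma$ and $d>0$.

The function $H_0$ is a Gaussian density times a Laplace transform. So $\psi_z$ becomes convex after adding a quadratic form that does not depend on $z$. Together with (16), this shows that $\psi_z(v+d\mathbf 1)-\psi_z(v)$ is bounded above.

On the other hand, concavity gives

$$\psi_z(v+d\mathbf 1)-\psi_z(v)\ge\frac d{2z}\big(\psi_z(v+2z\mathbf 1)-\psi_z(v)\big).$$

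The right-hand side tends to infinity, because $\psi_z(v+2z\mathbf 1)\to0$ and $\psi_z(v)\le-\rho_{13}^2z^2/4$ for large $z$. This is a contradiction.

*Case 2: all correlations are nonpositive and at least two are nonzero.* Let $|\rho_{12}|$ be the largest modulus. From $\det\Sigma>0$ we get $\rho_{12}^2+\rho_{13}^2+\rho_{23}^2<1$. Hence $\beta_i:=|\rho_{i3}|/\sigma_i<1$ for $i=1,2$. We may assume that $\beta_1>0$, and that either $\beta_2=0$ or $\beta_2\ge\beta_1$. We have

$$H_z(x,y)=\mathbb P(\zeta_1\le x/\sigma_1+\beta_1z,\ \zeta_2\le y/\sigma_2+\beta_2z),$$

where $\zeta_1,\zeta_2$ are jointly Gaussian, standard normal and nonpositively correlated.

Consider the arc of $\Gamma$ on which $x/\sigma_1<y/\sigma_2$. At each of its points, the limit $H_\infty(v)$ is positive, and $H_\infty(v)-H_z(v)$ has the exact order $1-\Phi(x/\sigma_1+\beta_1z)$. For $\beta_2\ge\beta_1$, this holds because the tail of $\zeta_2$ is negligible. For $\beta_2=0$, it holds because $\mathbb P(\zeta_2\le y\mid\zeta_1>t)\ge\Phi(y)$.

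Take two points $v,v'$ of this arc with $x<x'$. The remainder at $v'$ is negligible against that at $v$. So $H_z(v)/H_z(v')$ differs from its limit by $\exp(-\beta_1^2z^2/2+O(z))$. Since $\beta_1<1$, this contradicts (16).

*Case 3: exactly one correlation is nonzero,* say $\rho=\rho_{12}$. With $\sigma^2=1-\rho^2$, formula (3) gives

$$\omega(x,y)=-\frac\rho{\sigma^2}\Big[\alpha'\Big(\frac{y-\rho x}\sigma\Big)-\alpha'\Big(\frac{x-\rho y}\sigma\Big)\Big].$$

By (15) this vanishes. The two arguments vary independently over an open set, so the analytic function $\alpha'$ would be constant, which it is not. ∎

Assume now that $s\ge3$ and that $\Sigma$ is not diagonal, and label the coordinates so that Proposition 3 applies. By Lemma 1, $\nabla f$ maps $\Omega$ onto the open negative orthant. Sard's theorem then shows that $\det\nabla^2f\not\equiv0$. By analyticity, there is a point $v^0\in\Omega$ at which $\omega\ne0$, the Hessian of $f$ is positive definite, and the normal of $S$ is interior to the cone of admissible costs.

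Let $\eta$ satisfy (2). The convex hull of $\{F_\eta\ge p\}$ is the epigraph, in the direction $x_3$, of a polyhedral convex function $h$.

**Lemma 4.** *There is an open cube $Q$ around $v^0$, independent of $\eta$ and $\varepsilon$, with the following properties for small $\varepsilon$. The function $h-f$ is finite and $B\varepsilon$-Lipschitz on $Q$. Every $v\in Q$ is within $\varepsilon$ of a point over which the graph of $h$ meets $A_1\times\dots\times A_s$.*

*Proof.* Let $X=(\nabla f)^{-1}$ on a small closed ball $D$ around $m^0=\nabla f(v^0)$. For $m\in D$, the cost $x_3-m^Tv$ is admissible. Its minimizers over the epigraph of $h$ form the convex hull of the solution set for $\eta$. So the conjugate $h^*$ is finite near $D$, and by (2) all of $\partial h^*(m)$ lies within $\varepsilon$ of $X(m)$.

On $\partial D$, the product $(X(m)-v^0)^T(m-m^0)$ has a positive minimum. Let $v$ lie in a small cube $Q$ and let $\varepsilon$ be small. Then all subgradients of $h^*(m)-m^Tv$ point strictly outward on $\partial D$. This function therefore has a minimizer $m$ in the interior of $D$.

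It follows that $m\in\partial h(v)$ and $\|X(m)-v\|\le\varepsilon$. Hence $h(v)$ is finite and $\|m-\nabla f(v)\|\le B\varepsilon$. Since $h$ is differentiable almost everywhere on $Q$, the first assertion follows. The second follows from (2) and (4), applied to the cost with $m=\nabla f(v)$. ∎

In the next lemma $w$ is fixed and suppressed. On $Q$, the slopes of $h$ in $x_1$ and $x_2$ lie in $[-B,-1/B]$.

**Lemma 5.** *If $Q$ is small enough, there is a constant $B_0$ with the following property. Suppose that $h$ takes the same values at corresponding corners of $\{a,\tilde a\}\times\{b,\tilde b\}$ and $\{a',\tilde a'\}\times\{b',\tilde b'\}$, both lying in $Q$. If $0<|\tilde a-a|\le|a-a'|/B_0$, then*

$$|a-a'|\,|\tilde b-b|\le B\varepsilon.$$

*Proof.* Define $\Theta(x,z)=\log|f_1(x,y)|$, where $y$ solves $f(x,y)=z$. With $\tau=f_{12}/(f_1f_2)$, differentiation gives

$$\partial_z\Theta=\tau,\qquad\partial_x\partial_z\Theta=\partial_1\tau-(f_1/f_2)\partial_2\tau=\omega/f_2.$$

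For small $Q$, we thus have $|\partial_x\partial_z\Theta|\ge1/B$ on a rectangle containing all arguments used below, uniformly in $w$.

By Lemma 4, the difference quotients of $h$ and $f$ differ by $O(\varepsilon)$. Also,

$$\partial_y\log\Big|\frac{f(\tilde a,y)-f(a,y)}{\tilde a-a}\Big|=\partial_y\log|f_1(a,y)|+O(|\tilde a-a|).$$

With $z=f(a,b)$ and $\tilde z=f(a,\tilde b)$, integration in $y$ gives

$$\log\frac{h(\tilde a,\tilde b)-h(a,\tilde b)}{h(\tilde a,b)-h(a,b)}=\Theta(a,\tilde z)-\Theta(a,z)+O\big(\varepsilon+|\tilde a-a||\tilde b-b|\big).$$

The left-hand side is the same for the second rectangle. Corresponding side lengths of the two rectangles are comparable, because the increments of $h$ agree. Moreover, $f(a',b')=z+O(\varepsilon)$ and $f(a',\tilde b')=\tilde z+O(\varepsilon)$. So the formula also holds with $\Theta(a',\cdot)$ in place of $\Theta(a,\cdot)$.

Subtracting the two formulas and using $|\tilde z-z|\asymp|\tilde b-b|$, we obtain

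$$|a-a'||\tilde b-b|\le B\varepsilon+B|\tilde a-a||\tilde b-b|.$$

Take $B_0=2B$. ∎

**Theorem 3.** *Let $\xi\sim\mathcal N(\mu,\Sigma)$ be regular, and fix $p\in(0,1)$ and $\kappa>1$. There is a constant $B$ such that the following holds for all small $\varepsilon$.*

1. *If $s=2$ or $\Sigma$ is diagonal, then $1/(B\varepsilon)\le N(\kappa,\varepsilon)\le B/\varepsilon$.*
2. *If $s\ge3$ and $\Sigma$ is not diagonal, then $N(\kappa,\varepsilon)\ge\varepsilon^{-1-1/(7s-9)}/B$.*

*Proof.* 1. The solutions for admissible costs cover a nonempty relatively open part of $S$. So their first coordinates cover an interval, and (4) gives the lower bound.

For $s=2$, these solutions lie on a bounded arc of $S$. Divide it into $O(1/\varepsilon)$ pieces of diameter at most $\varepsilon$, and apply Lemma 2(a) to the endpoints. As in Theorem 1, every minimizer is a neighbor of $x(c)$.

For diagonal $\Sigma$, normalized to $I_s$, use (7) with $U=\{\theta,2\theta,\dots,K\theta\}$ and $\theta=L/K$. We apply the standard proximity argument for separable convex problems (cf. [9, 10]). Let $u$ be a solution and $u_i^*=g(x_i(c))$. Then $\sum_iu_i=L$. If $u_i\le u_i^*-\theta$ and $u_j\ge u_j^*+\theta$, moving $\theta$ from $j$ to $i$ lowers the cost, by (6) and the strict convexity of $G$. So no such pair exists. Since $\sum_i(u_i-u_i^*)=0$, it follows that $\|u-u^*\|\le s\theta$. The $u_i^*$ are bounded away from zero, so the error in $x$ is $O(1/K)$. At most $sK$ atoms are used.

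2. Let $\eta$ have $N$ atoms and satisfy (2). Put $n=1/\varepsilon$ and $K=\max\{1,N/n\}$, so that $|A_i|\le Kn$. It suffices to show that $n\le BK^{7s-9}$. We may assume that $K^{7s-9}\le n$.

Apply Lemma 4 to a lattice of spacing $4\varepsilon$ in the middle half of $Q$. This gives at least $n^{s-1}/B$ points of $Q$, mutually at least $2\varepsilon$ apart, over which the graph of $h$ meets $\prod_iA_i$. Fix the most frequent value of $w$. We obtain a $2\varepsilon$-separated set $\mathcal T\subseteq A_1\times A_2$ with

$$h(\mathcal T)\subseteq A_3,\qquad T:=|\mathcal T|\ge n^2/(BK^{s-3}).$$

For $d\in(0,1)$, let $Z$ be the number of ordered pairs $(a,b),(a',b')\in\mathcal T$ with $h(a,b)=h(a',b')$ and $|a-a'|\ge d$. We estimate $Z$ in two ways.

Without the condition $|a-a'|\ge d$, there are at least $T^2/(Kn)$ pairs, by the Cauchy–Schwarz inequality. Points of $\mathcal T$ on a level curve of $h$ have first coordinates at least $\varepsilon/B$ apart. So the condition removes at most $T(1+Bdn)$ pairs. Take $d$ to be a sufficiently small constant multiple of $K^{-(s-2)}$. For small $\varepsilon$ we then have $dn\ge1$, and

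$$Z\ge\frac{T^2}{2Kn}\ge\frac{n^3}{BK^{2s-5}}. \tag{17}$$

For the upper bound, sort the pairs into at most $(Kn)^2$ groups according to $(b,b')$. Within a group, $a'$ is a strictly increasing function of $a$. Order each group by $a$, and consider its consecutive steps $(a,a')\to(\tilde a,\tilde a')$.

Let $H=(Knd)^{1/3}\ge1$. Call a step *short* if $\tilde a-a\le d/B_0$ and if $\tilde a$ and $\tilde a'$ come at most $H$ places after $a$ and $a'$, respectively, in the ordered set $A_1$. By monotonicity, each group has at most $2Kn/H+B/d$ steps that are not short.

There are at most $(Kn)^2H^2$ possibilities for the four numbers $(a,a',\tilde a,\tilde a')$ of a short step. By Lemma 5, the groups containing a given short step have their values of $b$ in an interval of length $B\varepsilon/d$. These values are $2\varepsilon$-separated, because $(a,b)\in\mathcal T$, and each determines $b'$. So a short step occurs in at most $B/d$ groups. Altogether,

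$$Z\le(Kn)^2\Big(1+\frac{2Kn}H+\frac Bd+\frac{BH^2}d\Big)\le B(Kn)^{8/3}K^{(s-2)/3}.$$

Comparison with (17) gives $n\le BK^{7s-9}$. ∎

In dimension three, a single nonzero correlation thus raises the number of scenarios from order $\varepsilon^{-1}$ to at least order $\varepsilon^{-13/12}$. We do not determine the exact exponent in the correlated case. We close by returning to the instance in [5, Example 1].

**Example 1.** Let $\xi\sim\mathcal N(0,I_2)$, $p=0.99$, $\kappa=10^4$ and $\varepsilon=0.1$. The solutions for $c\in C_\kappa$ form the arc of $\Phi(x_1)\Phi(x_2)=0.99$ between approximately $(2.33,4.88)$ and $(4.88,2.33)$.

Take the 24 points of this curve with $x_2=2.6,2.7,\dots,4.9$, and their mirror images. The first is approximately $(2.55,2.6)$, and $|dx_1/dx_2|\le1$ where $x_2\ge x_1$. So neighboring points are at most $0.1$ apart, and Lemma 2(a) gives 49 scenarios satisfying (2).

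Conversely, the 11 points with $x_2=2.7+0.21k$, $0\le k\le10$, and their mirror images are more than $0.2$ apart, the first being approximately $(2.48,2.7)$. The argument of Theorem 1 therefore gives

$$22\le N(10^4,0.1)\le49.$$

These 49 scenarios serve all costs in $C_\kappa$ at once. A million random scenarios fail for the single cost $(1,10^{-4})$ with probability above $0.4$ [5]. The chosen scenarios rely on knowing the law of $\xi$, and they are tailored to the one level $p$.
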